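\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}

\renewcommand{\vec}{\mathbf}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\Pst}{P_{\rm st}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcoth}{arcoth}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\bfseries\Large The probability of stability and the order of the May--Wigner transition\\ in isotropic white-in-time dynamical systems}
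\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the probability that all finite-time Lyapunov exponents are negative in an $n$-dimensional system with linear damping and a homogeneous, isotropic, white-in-time Gaussian forcing. We prove two-sided large deviation bounds with explicit rate functions in both the stable and the unstable phase. Outside any fixed relative neighbourhood of the critical point, they are sharp to leading logarithmic order as $n\to\infty$, uniformly in the observation time and the model parameters. The order of the May--Wigner transition depends on the compressibility parameter $\tau$. It is three when $n\tau$ has a finite limit, which includes incompressible forcing, and two for each fixed $\tau>0$. The difference comes from a noise shared by all exponents, which is missing from the equations in Ipsen's study of this model. We also obtain the rate function in the unstable phase of May's model with equispaced relaxation rates, left open by Mergny and Majumdar.
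\end{abstract}

\section{Introduction}

A large system with random interactions can be stable only if its damping is strong enough. May~\cite{May} made this precise for the linear equation
\begin{equation}\label{may}
\dot{\boldsymbol\xi}(t)=-\mu\boldsymbol\xi(t)+\mathbf W\boldsymbol\xi(t),
\end{equation}
with $\mathbf W$ a random $n$-by-$n$ matrix. As $n$ grows, the probability of stability becomes a step function of $\mu$. How unlikely is stability on the wrong side of the step? For symmetric Gaussian $\mathbf W$, the logarithm of this probability is of order $n^2$ and is known explicitly~\cite{DM}. In the stable phase, the logarithm of the probability of instability is of order $n$~\cite{BDG}. The first rate function vanishes cubically at the critical point, so the transition is of third order~\cite{MS}.

Non-linear versions of~\eqref{may} were proposed by Fyodorov and Khoruzhenko~\cite{FK}, for a frozen random field, and by Ipsen~\cite{Ipsen}, for a field that is white in time. The main theorem of~\cite{Ipsen} describes the finite-time Lyapunov exponents by a geometric Dyson Brownian motion, and its long-time drift gives the position of the transition. The behaviour of the largest exponent, and with it the nature of the transition, is posed as a problem in~\cite{Ipsen} and in the earlier paper~\cite{IS}.

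Much has since been learned about typical spectra. The global law is the free log-normal distribution; see~\cite{LDNR} and the references there. Edge limits are known for complex matrices~\cite{Ahn,LWW}, and a Tracy--Widom limit has recently been proved for products of real Ginibre matrices~\cite{GOE}. On atypical spectra, two papers are closest to ours. Huang and McSwiggen~\cite{HM} proved a large deviation principle, with a variational rate function, for the empirical measure of radial Heckman--Opdam processes, a family that contains the geometric Dyson Brownian motion. Mergny and Majumdar~\cite{MM} replaced $\mu$ in~\eqref{may} by equispaced rates and arrived at a gas with the same pair interaction as ours. They computed the rate function in the stable phase and left the unstable phase open.

Here we determine both rate functions for the model of~\cite{Ipsen}, with error bounds that hold at all times. No relation between time and dimension is assumed. This requires three things. First, the theorem of~\cite{Ipsen} must be corrected, since the noises driving different exponents are in general correlated. The correction leaves the critical point in place but decides the order of the transition. Second, for real matrices no closed formula for the joint density is available, so we use a product formula with a controlled remainder. Third, we must solve the equilibrium problem for this product in the presence of a hard wall. Its solution turns out to be elementary.

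The material is arranged as follows:\\
--- Section~\ref{sec:model}: the model and its three effective parameters.\\
--- Section~\ref{sec:gas}: the corrected equations and the joint density of the exponents.\\
--- Section~\ref{sec:main}: the main result, Theorem~\ref{thm:main}, and the order of the transition.\\
--- Section~\ref{sec:MM}: the application to heterogeneous relaxation rates.\\
--- Section~\ref{sec:end}: conclusions and open problems.\\
--- Appendices~\ref{app:A}--\ref{app:C}: the proofs of the theorems.

\begin{notation}
Vectors and matrices are set in boldface. For $\vec x\in\R^n$ we write $\norm{\vec x}$ for the Euclidean norm, $\bar x=\frac1n\sum_ix_i$ and $x_{ij}=x_i-x_j$. We put $v_+=\max(v,0)$ and $\log_+v=(\log v)_+$. The constants $C$, $C_1$, $n_0$ and those implied by $O(\cdot)$ are absolute, and $C$ may change from line to line.
\end{notation}

\section{The model and its effective parameters}\label{sec:model}

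Let $n\ge2$ and $\mu>0$. The system considered in~\cite{Ipsen} is
\[
\dot{\boldsymbol\xi}(t)=-\mu\boldsymbol\xi(t)+\vec f(\boldsymbol\xi(t);t),
\]
read in the Stratonovich sense. The centred Gaussian field $\vec f$ is white in time, and smooth, homogeneous and isotropic in space. Infinitesimal perturbations of a trajectory are propagated by the solution of
\begin{equation}\label{U}
d\mathbf U(t)=\big(d\mathbf B(t)-\mu\,dt\,\mathbf I\big)\circ\mathbf U(t),\qquad \mathbf U(0)=\mathbf I,
\end{equation}
where $\mathbf B$ is a centred matrix Brownian motion~\cite{LeJan,Ipsen} with
\begin{equation}\label{cov}
\E[B_{ik}(t)B_{jm}(t)]=(a\,\delta_{ij}\delta_{km}+b\,\delta_{ik}\delta_{jm}+c\,\delta_{im}\delta_{jk})\,t .
\end{equation}
In the non-linear model one has
\begin{equation}\label{flow}
a=\sigma^2>0,\qquad b=c=\sigma^2\tau,\qquad -\tfrac1{n+1}\le\tau\le1 .
\end{equation}
The lower end of this range is an incompressible field and the upper end a gradient field. We allow every covariance~\eqref{cov} with $a+c>0$, $a-c\ge0$ and $a+c+nb\ge0$. The real linear model of~\cite{IS} is the case $b=0$.

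The finite-time Lyapunov exponents $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ are the logarithms of the singular values of $\mathbf U(t)$. We call the system stable at time $t>0$ if no infinitesimal perturbation is longer at time $t$ than it was initially. The probability of this is
\[
\Pst=\PP[\lambda_1(t)\le0].
\]
We shall see that it depends only on $n$ and on
\begin{equation}\label{par}
T=\frac{(a+c)nt}{2},\qquad w=\mu t,\qquad \gamma=\frac{a+c+nb}{a+c}.
\end{equation}
These are a rescaled time, the accumulated damping and a measure of compressibility. Under~\eqref{flow} we have $\gamma=1+n\tau/(1+\tau)\in[0,n]$, and $\gamma=0$ is the incompressible case.

\section{Lyapunov exponents as a gas with hyperbolic repulsion}\label{sec:gas}

Introduce the pair interaction and the Hamiltonian
\begin{equation}\label{H}
K(x)=-\log\frac{x\sinh x}{T},\qquad
H(\vec x)=\frac{n\norm{\vec x}^2}{4T}+\frac14\sum_{i\ne j}K(x_{ij}).
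\end{equation}

\begin{theorem}\label{thm:gas}
\textup{(i)} For $t>0$ the exponents are distinct and satisfy
\begin{equation}\label{sde}
d\lambda_i=dN_i-\mu\,dt+\frac{a+c}2\sum_{j\neq i}\coth(\lambda_i-\lambda_j)\,dt,
\end{equation}
where $(N_i)$ is a Brownian motion with $\E[N_i(t)N_j(t)]=((a+c)\delta_{ij}+b)t$.

\textup{(ii)} At a fixed time $t>0$, the unordered exponents have the law of $(x_i-\bar x+G-w)_{i\le n}$. Here $G$ is a centred Gaussian of variance $2\gamma T/n^2$, and $\vec x$ is independent of $G$ with density proportional to
\[
e^{-H(\vec x)+R(\vec x)} .
\]
The function $R$, given in~\eqref{R}, depends only on $n$ and $T$. It is symmetric, it is invariant under a common shift of the coordinates, and it changes by at most $T/3$ when one coordinate is changed arbitrarily.
\end{theorem}

\begin{remark}
Theorem~A.1 of~\cite{Ipsen} states~\eqref{sde} with independent noises of variance $(a+b+c)t$. This is correct only for $b=0$. Indeed, $\sum_i\lambda_i=\tr\mathbf B-n\mu t$ has variance $n(a+c+nb)t$, and must be deterministic for an incompressible field. The limits $\lambda_i(t)/t$, and hence the phase diagram of~\cite{Ipsen}, are unaffected. Part~(i) is a short consequence of~\cite{NRW}, and such correlations are familiar in the Kraichnan model~\cite{FGV}.

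Part~(ii) comes from a change of measure to ordinary Dyson Brownian motion. This idea is used in~\cite{HM}, and it reflects the known link with the Calogero--Sutherland Hamiltonian~\cite{FGV,IS}. What matters below is that the bound on the variation of $R$ involves neither $n$ nor the distance by which the coordinate is moved.
\end{remark}

The proof is in Appendix~\ref{app:A}.

\section{The probability of stability and the order of the transition}\label{sec:main}

The natural length scale and the critical damping are
\[
\ell=\sqrt{T(1+T)},\qquad w_c=\ell+\arsinh\sqrt T\in[\ell,2\ell].
\]
To define the rate function of the unstable phase, take $0<r\le1$, put $u=\arsinh\sqrt{rT}$, and let
\begin{gather}
y(r)=u+r\sinh u\cosh u,\qquad p(r)=(1-r)^2\coth u,\notag\\
\phi(r)=\frac12\Big[-\log r-(1-r)-\frac{(1-r)^2}2+(1-r)^3+\frac T3(1-r)^3(1+3r)\Big].\label{phi}
\end{gather}
Differentiation gives
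\begin{equation}\label{der}
y'(r)=\frac{\tanh u}{2r}\,(1+3r+4Tr^2),\qquad \phi'(r)=-p(r)\,y'(r).
\end{equation}
Thus $y$ increases from $0$ to $w_c$, while $p$ decreases from $\infty$ to $0$. We define $\Phi_\gamma$ parametrically by
\begin{equation}\label{Phi}
\boxed{\;w=y(r)-\gamma T\,p(r),\qquad \Phi_\gamma(w)=\phi(r)+\tfrac12\gamma T\,p(r)^2\;}
\end{equation}
and set $\Phi_\gamma=0$ on $[w_c,\infty)$ and $\Phi_0=\infty$ on $(-\infty,0]$. By~\eqref{der}, $\Phi_0'(y(r))=-p(r)$. Hence $\Phi_0$ is convex and non-increasing, and for $\gamma>0$
\begin{equation}\label{infconv}
\Phi_\gamma(w)=\min_v\Big\{\Phi_0(v)+\frac{(w-v)^2}{2\gamma T}\Big\}.
\end{equation}
For the stable phase we put
\begin{equation}\label{Psi}
\Psi_0(w)=\int_1^\infty(w-T\zeta-\arcoth\zeta)_+\,d\zeta,\qquad
\Psi_\kappa(w)=\min_v\Big\{\Psi_0(v)+\frac{(w-v)^2}{2\kappa T}\Big\}\quad(\kappa>0).
\end{equation}
The convex function $T\zeta+\arcoth\zeta$ has minimum $w_c$. So $\Psi_0$ is convex and $C^1$, and it vanishes exactly on $(-\infty,w_c]$.

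\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that \textup{(i)} and \textup{(ii)} hold for all $n\ge n_0$, $T>0$, $w>0$ and $\gamma\ge0$.

\textup{(i)} If $w\le w_c$, then
\[
\Big|\log\Pst+\frac{n^2}2\Phi_\gamma(w)\Big|\le Cn\big(\log n+T+\Phi_\gamma(w)\big).
\]

\textup{(ii)} If $w\ge w_c$, then
\[
\Big|\log(1-\Pst)+\frac n2\Psi_{\gamma/n}(w)\Big|\le C\sqrt n\,\log n\;\frac{w^2}T .
\]

\textup{(iii)} Fix $0<\epsilon<1$. As $n\to\infty$,
\begin{align*}
\log\Pst&=-(1+o(1))\,\frac{n^2}2\,\Phi_\gamma(w)&&\text{for }0<w\le(1-\epsilon)w_c,\\
\log(1-\Pst)&=-(1+o(1))\,\frac n2\,\Psi_{\gamma/n}(w)&&\text{for }w\ge(1+\epsilon)w_c,
\end{align*}
uniformly in such $w$, in $T>0$ and in $0\le\gamma\le n$. This range of $\gamma$ covers every model~\eqref{flow}.
\end{theorem}

The proof occupies Appendices~\ref{app:B} and~\ref{app:C}. As in~\cite{MS}, we regard $-\log\Pst$ as a free energy. The order of the transition is the order of the first discontinuous derivative of its rescaled limit.

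\begin{corollary}\label{cor:order}
Consider the model~\eqref{flow} as $n\to\infty$.

\textup{(a) Third order.} Suppose that $n\tau$ has a finite limit, and write $\gamma=1+\lim n\tau$. If $T$ and $w$ are fixed, then $-n^{-2}\log\Pst\to\frac12\Phi_\gamma(w)$. This limit is $C^2$ and its third derivative jumps at $w_c$, where
\begin{equation}\label{cubic}
\tfrac12\Phi_\gamma(w)\sim\frac{(w_c-w)^3}{24\,T\ell}\qquad(w\uparrow w_c).
\end{equation}
If instead $T\to\infty$ at any rate and $\hat w=w/T$ is fixed, then
\[
-\frac{\log\Pst}{n^2T}\to\frac{(1-r)^3(1+3r)}{12}+\frac{\gamma(1-r)^4}4,\qquad\text{where } r\in(0,1],\quad r^2-\gamma(1-r)^2=\min(\hat w,1).
\]
This limit behaves as $(1-\hat w)^3/24$ for $\hat w\uparrow1$.

\textup{(b) Second order.} Suppose that $\tau>0$ is fixed, and write $\kappa=\tau/(1+\tau)$. In the same two regimes, respectively,
\[
-\frac{\log\Pst}n\to\frac{(w_c-w)_+^2}{4\kappa T},\qquad
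-\frac{\log\Pst}{nT}\to\frac{(1-\hat w)_+^2}{4\kappa}.
\]
\end{corollary}

\begin{proof}
Below the critical point use Theorem~\ref{thm:main}(iii), together with~\eqref{largegamma} in case~(b). Above it, (iii) gives $\Pst\to1$. The critical point itself follows because $\Pst$ increases with $w$.

The expressions in~\eqref{Phi} are analytic near $r=1$, with $dw/dr=2\ell$ at $r=1$ and $\Phi_\gamma\sim\frac23(1+T)(1-r)^3$. This gives~\eqref{cubic} and the regularity statement. As $T\to\infty$ we have $y(r)/T\to r^2$, $p(r)\to(1-r)^2$ and $\phi(r)/T\to(1-r)^3(1+3r)/6$, locally uniformly in $r\in(0,1]$. This gives the long-time limits.
\end{proof}

The regime $T\to\infty$ includes fixed $\sigma$ and $t$. Since $\hat w=2\mu/((1+\tau)\sigma^2n)$, the value $\hat w=1$ is the critical point found in~\cite{Ipsen}.

Formula~\eqref{infconv} explains the two orders. An unstable system can become stable either by deforming its spectrum or by contracting volume, which shifts all exponents together. For bounded $\gamma$ both have a cost of order $n^2$, and near $w_c$ the cubic cost of deformation is the smaller one. For fixed $\tau>0$ the shift has a cost of order $n$ only, and it wins throughout the unstable phase.

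\begin{remark}
Two checks are available. For $\gamma=1$, $w=0$ and $T\to0$, equation~\eqref{Phi} gives $r\to1/3$ and $\frac12\Phi_1\to\frac14\log3$, the constant of Dean and Majumdar~\cite{DM}. Also, put $\chi=n^{2/3}(T\ell)^{-1/3}|w-w_c|$. The leading terms of $\frac{n^2}2\Phi_\gamma$ and $\frac n2\Psi_0$ at $w_c$ are then $\chi^3/24$ and $\frac23\chi^{3/2}$, the two tail exponents of the GOE Tracy--Widom law.
\end{remark}

\section{Heterogeneous relaxation rates}\label{sec:MM}

Let $\mathbf A=\frac Tn\diag(n-1,n-3,\dots,1-n)$. Let $\mathbf W$ be real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with density proportional to $\exp(-\beta n\tr\mathbf W^2/4T)$. After an affine change of variables, stability in the model of~\cite{MM} with equispaced rates is the event $\lambda_{\max}(\mathbf A+\mathbf W)\le w$. The following gives the rate function that was left open there.

\begin{corollary}\label{cor:MM}
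For $\beta\in\{1,2\}$ and fixed $T>0$ and $w\in\R$,
\[
\lim_{n\to\infty}\frac1{n^2}\log\PP[\lambda_{\max}(\mathbf A+\mathbf W)\le w]=-\frac\beta2\,\Phi_1(w).
\]
\end{corollary}

\begin{proof}
By monotonicity we may assume $w\le w_c$. The eigenvalue density is proportional to
\[
e^{-\beta n\norm{\vec x}^2/4T}\prod_{i<j}|x_{ij}|^\beta\,I_\beta(\vec x),\qquad
I_\beta(\vec x)=\int\exp\Big(\frac{\beta n}{2T}\tr\mathbf A\mathbf O\diag(\vec x)\mathbf O^*\Big)d\mathbf O,
\]
with Haar probability measure on the orthogonal or unitary group. The Harish-Chandra--Itzykson--Zuber formula gives $I_2=\prod_{i<j}\sinh(x_{ij})/x_{ij}$. For $\beta=2$ the density is therefore proportional to $e^{-2H}$, and Theorem~\ref{thm:C} with $R=0$ and $\gamma=1$ applies.

For $\beta=1$ we use the theorem of Guionnet and Zeitouni~\cite{GZ}. It says that if one of the two matrices in a spherical integral has bounded norm, the other has bounded normalised second moment, and both spectral measures converge, then $(\beta n^2)^{-1}\log I_\beta$ has a finite limit, which is the same for $\beta=1$ and $\beta=2$. By compactness, $\log I_1-\frac12\log I_2=o(n^2)$ uniformly on each ball $\norm{\vec x}^2\le\rho n$.

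Now compare the eigenvalue law with the law proportional to $e^{-H}$. Both give the complement of the ball a mass at most $e^{-\rho'n^2}$, where $\rho'\to\infty$ as $\rho\to\infty$. For the first law this is a Gaussian tail bound, and for the second it follows from~\eqref{coer} and~\eqref{Z}. So for large $\rho$ the two normalised densities agree on the ball up to a factor $e^{o(n^2)}$. Apply Theorem~\ref{thm:C} with $\beta=1$, $R=0$, $\gamma=1$, and take $\rho$ so large that $\rho'>\Phi_1(w)$.
\end{proof}

\section{Conclusions and open problems}\label{sec:end}

We have found the large deviation rates for stability and instability in isotropic white-in-time systems, uniformly in time. The third-order transition of May's symmetric model persists for incompressible and nearly incompressible fields. Any fixed $\tau>0$ lowers the order to two and the speed from $n^2$ to $n$.

Our bounds do not resolve the window of typical fluctuations around $w_c$, and we do not claim that the error terms are optimal. The first correction to the free energy should involve the function $R$, and it would be interesting to compute it. All our results concern infinitesimal perturbations of one trajectory. The probability that a whole region of phase space contracts is not addressed here.

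\appendix

\section{The joint density}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:gas}]
\emph{Step 1: reduction.} First let $b=\mu=0$. By It\^o's formula, $\mathbf S=\mathbf U^T\mathbf U$ satisfies
\[
d\mathbf S=\mathbf U^T(d\mathbf B+d\mathbf B^T)\mathbf U+(n+1)(a+c)\mathbf S\,dt,\qquad
d\langle S_{ij},S_{km}\rangle=2(a+c)(S_{ik}S_{jm}+S_{im}S_{jk})\,dt .
\]
In the time $s=(a+c)t=2T/n$, the law of $\mathbf S$ is thus the same as for $a=1$, $c=0$. For that case Norris, Rogers and Williams~\cite{NRW} proved that the logarithmic singular values $x_i(s)$ are distinct for $s>0$ and solve
\begin{equation}\label{nrw}
dx_i=dW_i+\frac12\sum_{j\ne i}\coth x_{ij}\,ds,\qquad\vec x(0)=0,
\end{equation}
with independent standard Brownian motions $W_i$.

For general $b$, split $\mathbf B=\mathbf B^0+\frac1n(\tr\mathbf B)\mathbf I$. By~\eqref{cov} the two terms are independent, the law of $\mathbf B^0$ does not depend on $b$, and $\frac1n\tr\mathbf B(t)$ has variance $(a+c+nb)t/n=2\gamma T/n^2$. Moreover $\mathbf U=e^{\tr\mathbf B/n-\mu t}\,\mathbf U^0$, where $d\mathbf U^0=d\mathbf B^0\circ\mathbf U^0$ and $\det\mathbf U^0=1$. Comparison with the case $b=0$ shows that, as processes in law,
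\[
\lambda_i(t)=x_i(s)-\bar x(s)+\tfrac1n\tr\mathbf B(t)-\mu t,
\]
with $\vec x$ independent of $\tr\mathbf B$. The drifts in~\eqref{nrw} sum to zero, so (i) follows. It remains to find the density of $\vec x(s)$.

\emph{Step 2: change of measure.} If $\vec x$ and $\vec x'$ are ordered solutions of~\eqref{nrw} with the same noise, then
\[
\frac d{ds}\norm{\vec x-\vec x'}^2=\sum_{i<j}(x_{ij}-x'_{ij})(\coth x_{ij}-\coth x'_{ij})\le0 .
\]
So~\eqref{nrw} has pathwise uniqueness, and hence uniqueness in law.

Let $\mathbf X(s)$ be a symmetric matrix Brownian motion, with variance $s$ on the diagonal and $s/2$ off it. Its ordered eigenvalues solve Dyson's equation $dz_i=dW_i+v_i\,ds$, where $v_i=\frac12\sum_{j\ne i}z_{ij}^{-1}$. Their density at time $s$ is proportional to $e^{-\norm{\vec z}^2/2s}\prod_{i<j}|z_{ij}|$. Put
\[
g(x)=\log\frac{\sinh x}x,\qquad \mathcal G(\vec z)=\frac12\sum_{i<j}g(z_{ij}),\qquad Q(\mathbf X)=\sum_{i<j}g''(z_{ij}).
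\]
The drift in~\eqref{nrw} is $\vec v+\nabla\mathcal G$, and $\nabla\mathcal G$ is bounded. By the formulas of Girsanov and It\^o, the law of~\eqref{nrw} on $[0,s]$ has density
\[
\exp\Big(\mathcal G(\vec z(s))-\frac12\int_0^s\big(\norm{\vec v+\nabla\mathcal G}^2-\norm{\vec v}^2+\Delta\mathcal G\big)ds'\Big)
\]
with respect to the law of $\vec z$. For three distinct indices, the cyclic sum of $(z_{ij}z_{ik})^{-1}$ is $0$ and that of $\coth z_{ij}\coth z_{ik}$ is $1$. Since $g''(x)=x^{-2}-\sinh^{-2}x$, we obtain
\[
\norm{\vec v+\nabla\mathcal G}^2-\norm{\vec v}^2=\frac{n(n^2-1)}{12}-\frac Q2,\qquad\Delta\mathcal G=Q .
\]
The density is therefore a constant times $\exp(\mathcal G(\vec z(s))-\frac14\int_0^sQ\,ds')$.

Write $\mathbf X(s')=\frac{s'}s\mathbf X(s)+\mathbf Y(s')$. The bridge $\mathbf Y$ is independent of $\mathbf X(s)$, and its law is invariant under orthogonal conjugation. Conditioning on $\mathbf X(s)$ gives the density in (ii), with
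\begin{equation}\label{R}
R(\vec x)=\log\E\exp\Big(-\frac14\int_0^sQ\Big(\frac{s'}s\diag(\vec x)+\mathbf Y(s')\Big)ds'\Big).
\end{equation}

\emph{Step 3: the remainder.} Symmetry and shift invariance are clear from~\eqref{R}. The even function $g''$ decreases from $1/3$ to $0$ on $[0,\infty)$, by Lazarevi\'c's inequality $(\sinh x/x)^3\ge\cosh x$. Its total variation is thus $2/3$.

Changing one coordinate of $\vec x$ changes the argument of $Q$ in~\eqref{R} by a matrix of rank one. By interlacing, the eigenvalue counting function changes by at most one. A sum $\sum_if(z_i)$ therefore changes by at most the total variation of $f$. Apply this in each of the two indices of $2Q+n/3=\sum_{i,j}g''(z_{ij})$. We find that $Q$ changes by at most $2n/3$, for every realisation of $\mathbf Y$. Hence $R$ changes by at most $ns/6=T/3$.
\end{proof}

\section{The equilibrium problem with a hard wall}\label{app:B}

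Let $\mathcal P$ be the set of compactly supported probability measures on $\R$ with a density in $L^{3/2}$. For $\nu\in\mathcal P$ the potential $K*\nu$ is continuous. Let $m(\nu)$ be the mean, and put
\[
M(\nu)=\max\operatorname{supp}\nu-m(\nu),\qquad
D(\nu)=\iint K(x-x')\,d\nu\,d\nu,\qquad
\En(\nu)=\int\frac{x^2}{2T}\,d\nu+\frac12D(\nu).
\]
We use $D$ for signed measures too. The kernel $K$ is even, and for $x>0$
\begin{equation}\label{K}
0<-K'(x)\le1+\frac2x,\qquad 0<K''(x)\le\frac2{x^2},\qquad -x\le K(x)+2\log\frac x{\sqrt T}\le0 .
\end{equation}

For $k>0$, let $K_k\le K$ be the even function obtained by replacing $K$ on $[0,k]$ by its tangent at $k$. Let $D_k$ be the corresponding quadratic form. For $\rho\ge\max(k,|x|)$, Taylor's formula reads
\[
K_k(x)=K(\rho)+|K'(\rho)|\,(\rho-|x|)_++\int_k^\rho(v-|x|)_+K''(v)\,dv .
\]
The functions $(v-|x|)_+$ are positive definite, as in P\'olya's criterion. So $D_k$ is non-negative on compactly supported signed measures of total mass zero, and it increases there as $k\downarrow0$. Monotone convergence and~\eqref{K} give, for $\nu,\nu'\in\mathcal P$,
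\begin{equation}\label{pos}
0\le D_k(\nu-\nu')\le D(\nu-\nu'),\qquad \int_\R(K-K_k)\,dx=\int_0^kv^2K''(v)\,dv\le2k .
\end{equation}

\begin{theorem}\label{thm:B}
There are measures $\nu_r\in\mathcal P$, $0<r\le1$, with the following properties, where $\En_*=\En(\nu_1)$.

\textup{(i)} $\nu_r$ has mean zero, and its support is an interval of length at most $2w_c$ with right end $y(r)$. Its energy is $\En(\nu_r)=\En_*+\phi(r)$.

\textup{(ii)} Every $\nu\in\mathcal P$ satisfies $\En(\nu)-\En_*\ge\Phi_0(M(\nu))$ and $\En(\nu)-\En_*\ge\frac12D(\nu-\nu_1)$.

\textup{(iii)} The density of $\nu_1$ is at most $1/\ell$, and $x^2/2T+K*\nu_1(x)-K*\nu_1(0)=\Psi_0(|x|)$ on $\R$.
\end{theorem}

\begin{remark}
The unconstrained measure $\nu_1$ is known. It is the free convolution of a uniform and a semicircular law, and it is studied in~\cite{CW,MM}; the function $\Psi_0$ corresponds to the stable-phase rate function of~\cite{MM}. The map $J$ and the curve $\Gamma$ below are those of Biane~\cite{Biane} and of Claeys and Wang~\cite{CW}. We account for the wall by giving the function $F$ a pole at a critical point of $J$.
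\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{Step 1: the curve.} Put $q=rT=\sinh^2u$ and $\zeta_0=\coth u$, so that $q(\zeta_0^2-1)=1$. On $\mathbb C\setminus[-1,1]$ define
\[
J(\zeta)=q\zeta+\frac12\int_{-1}^1\frac{dv}{\zeta-v}=q\zeta+\frac12\log\frac{\zeta+1}{\zeta-1},\qquad
F(\zeta)=r\zeta-\frac{1-r}{q(\zeta-\zeta_0)} .
\]
The derivative $J'=q-(\zeta^2-1)^{-1}$ has only the two simple zeros $\pm\zeta_0$. The critical values are $\pm L$, where $L=u+\sinh u\cosh u\le w_c$. We have
\begin{equation}\label{imJ}
\Im J(\zeta)=\Im\zeta\cdot\Big(q-\frac12\int_{-1}^1\frac{dv}{|\zeta-v|^2}\Big).
\end{equation}
The bracket increases strictly with $|\Im\zeta|$, tends to $q$, and is negative on the real axis exactly for $|\zeta|<\zeta_0$. Its zero set is therefore a Jordan curve $\Gamma$ through $\pm\zeta_0$, symmetric about the real axis and enclosing $[-1,1]$. The curve is smooth, since $J'\ne0$ on it except for the simple zeros at $\pm\zeta_0$. The map $J$ takes the upper arc bijectively onto $[-L,L]$. Call the inverse $\zeta(x)$.

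Let $|\Im z|<\pi/2$ and $z\notin[-L,L]$. The closed curves $J(\Gamma)$ and $e^{2J(\Gamma)}$ are segments traversed back and forth, so they have winding number zero about $z$ and $e^{2z}$, respectively. Outside $\Gamma$, the function $J$ has one simple pole, at infinity. Inside $\Gamma$, the function $e^{2J}=e^{2q\zeta}(\zeta+1)/(\zeta-1)$ is meromorphic with one simple pole. By the argument principle, $J=z$ has exactly one solution $\zeta_{\rm out}(z)$ outside $\Gamma$, and $e^{2J}=e^{2z}$ has exactly one solution $\zeta_{\rm in}(z)$ inside. Both are simple.

By~\eqref{imJ} and local inversion of $J$,
\begin{equation}\label{bv}
\zeta_{\rm out}(x+i0)=\zeta(x),\qquad\zeta_{\rm in}(x+i0)=\overline{\zeta(x)},
\end{equation}
locally uniformly in $|x|<L$. For real $z>L$ we have $1<\zeta_{\rm in}<\zeta_0<\zeta_{\rm out}$. For real $z<-L$ we have $\zeta_{\rm out}<-\zeta_0<\zeta_{\rm in}<-1$.

\emph{Step 2: the measure.} Define $d\tilde\nu=\pi^{-1}\Im F(\zeta(x))\,dx$ on $(-L,L)$. This density is positive, because $F$ preserves the upper half-plane. It has at worst an inverse square root singularity at $L$, so it lies in $L^{3/2}$. With $\Gamma$ oriented counterclockwise,
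\begin{equation}\label{contour}
\int f\,d\tilde\nu=-\frac1{2\pi i}\oint_\Gamma f(J(\zeta))\,F(\zeta)J'(\zeta)\,d\zeta .
\end{equation}
The rational function $FJ'$ has no pole at $\zeta_0$. Its finite poles are $\pm1$, with residues $\mp F(\pm1)/2$, and $F(\pm1)=\pm1+(1-r)\zeta_0$. Taking $f=1$ shows that $\tilde\nu$ has mass one. At infinity $JJ'=q^2\zeta+o(\zeta^{-2})$, so taking $f(x)=x$ gives $m(\tilde\nu)=q(1-r)\zeta_0$.

Next take $f(x)=1/(z-x)$ and move the contour to infinity. Then take $f(x)=\coth(z-x)$ and collect the residues inside $\Gamma$. There $\coth(J-z)$ is meromorphic, with one pole at $\zeta_{\rm in}$ and the values $\pm1$ at $\zeta=\pm1$. The results are
\[
\int\frac{d\tilde\nu(x)}{z-x}=\frac zT-F(\zeta_{\rm out}(z)),\qquad
\int\coth(z-x)\,d\tilde\nu(x)=F(\zeta_{\rm in}(z))-(1-r)\zeta_0 .
\]
Since $-K'(x)=1/x+\coth x$, the continuous function $\tilde V(x)=x^2/2T-(1-r)\zeta_0x+K*\tilde\nu(x)$ satisfies
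\begin{equation}\label{force}
\tilde V'(x)=\operatorname{Re}\big[F(\zeta_{\rm out}(x+i0))-F(\zeta_{\rm in}(x+i0))\big],\qquad x\ne\pm L .
\end{equation}
By~\eqref{bv} this vanishes on $(-L,L)$. It is negative for $x<-L$, because $F$ increases on $(-\infty,\zeta_0)$.

Let $\nu_r$ be $\tilde\nu$ translated to mean zero. Its right end is $L-q(1-r)\zeta_0=y(r)$. Also $(1-r)\zeta_0-m(\tilde\nu)/T=p(r)$. Consequently
\[
V_r(x)=\frac{x^2}{2T}-p(r)x+K*\nu_r(x)
\]
is constant on the support of $\nu_r$ and larger to the left of it.

For $r=1$ we have $F(\zeta)=\zeta$ and $L=w_c$, and $\nu_1=\tilde\nu$ is symmetric. For $x>w_c$, \eqref{force} gives $V_1'=\zeta_{\rm out}-\zeta_{\rm in}=\Psi_0'$. On the upper arc of $\Gamma$, \eqref{imJ} implies $T\le(\Im\zeta)^{-2}$ and $T\le\pi/(2\Im\zeta)$. So the density is at most $\min(1/(\pi\sqrt T),1/(2T))\le1/\ell$. This proves (iii).

\emph{Step 3: the energy.} For all $\nu\in\mathcal P$,
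\[
\En(\nu)-\En(\nu_r)=\int V_r\,d(\nu-\nu_r)+p(r)\,m(\nu)+\tfrac12D(\nu-\nu_r).
\]
For $r=1$ this gives the second inequality in (ii), and in particular $\En\ge\En_*$. For general $r$, together with~\eqref{pos}, it gives
\begin{equation}\label{var}
\En(\nu)-\En(\nu_r)\ge p(r)\,m(\nu)\qquad\text{if }\operatorname{supp}\nu\subset(-\infty,y(r)].
\end{equation}
Apply~\eqref{var} to $\nu_{r'}$ translated by $\delta=y(r)-y(r')$, and then exchange $r$ and $r'$. We get
\[
p(r)\delta-\frac{\delta^2}{2T}\le\En(\nu_{r'})-\En(\nu_r)\le p(r')\delta+\frac{\delta^2}{2T}.
\]
Hence $\frac d{dr}\En(\nu_r)=-p\,y'=\phi'$ by~\eqref{der}. Since $\phi(1)=0$, this proves (i).

Finally, suppose $M(\nu)=y(r)$. Centring $\nu$ does not raise its energy, and~\eqref{var} applies to the centred measure. So $\En(\nu)\ge\En_*+\phi(r)$. If $M(\nu)>w_c$, the first inequality in (ii) is just $\En\ge\En_*$.
\end{proof}

\section{Large deviation bounds that are uniform in time}\label{app:C}

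Let $\beta\in\{1,2\}$, and let $\vec x\in\R^n$ have density proportional to $e^{-\beta H+R}$. Assume that $R$ is measurable, symmetric and shift invariant, and that it changes by at most $T$ when one coordinate is changed. Put $M=\max_ix_i-\bar x$. Let $G$ be an independent centred Gaussian of variance $2\gamma T/(\beta n^2)$.

By shift invariance, $\bar x$ is independent of $M$ and is centred Gaussian with variance $2T/(\beta n^2)$. So for $\gamma=1$ the variable $M+G$ has the law of $\max_ix_i$.

\begin{theorem}\label{thm:C}
Let $n\ge n_0$, $T>0$ and $\gamma\ge0$. For real $w\le w_c$ with $\Phi_\gamma(w)<\infty$,
\begin{equation}\label{left}
\Big|\log\PP[M+G\le w]+\frac{\beta n^2}2\Phi_\gamma(w)\Big|\le Cn\big(\log n+T+\Phi_\gamma(w)\big).
\end{equation}
For $w\ge w_c$,
\begin{equation}\label{right}
\Big|\log\PP[M+G>w]+\frac{\beta n}2\Psi_{\gamma/n}(w)\Big|\le C\sqrt n\,\log n\;\frac{w^2}T .
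\end{equation}
\end{theorem}

\begin{remark}
The strategy is the standard one for log-gases. We compare discrete and continuous energies for the left tail~\cite{BG}, use the energy as a distance for concentration~\cite{MMS}, and move a single particle for the right tail~\cite{BDG}. The work lies in keeping all constants independent of $T$ and $w$.
\end{remark}

We first record some properties of the rate functions. For $0<v\le w_c$ and $0<\eta<1$,
\begin{equation}\label{elemL}
v|\Phi_0'(v)|\le2(1+T),\qquad \log\frac{\sqrt T}v\le1+T+\Phi_0(v),\qquad \Phi_0((1-\eta)w_c)\ge\frac{(1+T)\eta^3}{384}.
\end{equation}
The first holds because $y\le2\sinh u\cosh u$ and $p\le\coth u$. The second follows from $y\ge\tanh u\ge\sqrt{rT/(1+T)}$ and $\phi\ge\frac12\log\frac1r-\frac34$. For the third, note that $y'\le4\ell$ on $[\frac12,1]$. So $y(r)=(1-\eta)w_c$ forces $1-r\ge\eta/4$, and~\eqref{phi} gives $\phi\ge(1+T)(1-r)^3/6$.

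For $v\ge w_c$,
\begin{equation}\label{elemR}
\Psi_0'(v)\le\frac vT,\qquad\frac{(v-w_c)^2}{2T}\le\Psi_0(v)\le\frac{v^2}{2T}.
\end{equation}
These hold because $T\zeta+\arcoth\zeta$ exceeds $T\zeta$, has slope at most $T$, and has minimum $w_c$.

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Subtracting a constant, we may assume $|R|\le nT$. For $A\subset\R^n$ and $0<h\le2\ell/n^2$ put
\[
Z(A)=T^{-n/2}\int_Ae^{-\beta(H-n^2\En_*/2)+R}\,d\vec x,\qquad e_h=n\Big(1+T+\log_+\frac{\sqrt T}h\Big).
\]

\emph{Step 1: an upper bound on $Z$.} By~\eqref{K}, $-K(x)\le(1+2/\sqrt T)|x|$. This gives
\begin{equation}\label{coer}
H(\vec x)\ge\frac{n\norm{\vec x}^2}{8T}-Cn^2(1+T),
\end{equation}
and in the same way $\En_*\ge-C(1+T)$. The uniform law on $[-\sqrt T,\sqrt T]$ shows that $\En_*\le C$.

Given $\vec x$, arrange it in decreasing order. Let $\nu_{\vec x}\in\mathcal P$ spread mass $1/n$ uniformly over each interval $[x_i-ih,\,x_i-(i-1)h]$. Each particle is moved by at most $nh\le2\ell/n$, and $M(\nu_{\vec x})=M+nh/2$.

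Points of the $i$th and $j$th intervals are at least $|x_{ij}|$ apart. Since $K$ decreases, the average of $K$ over such pairs is at most $K(x_{ij})$. For $i=j$ the average is at most $2\log(\sqrt T/h)+3$. For the quadratic term we use $(x-d)^2\le(1+\frac1n)x^2+(1+n)d^2$. Altogether,
\[
\frac{n^2}2\En(\nu_{\vec x})+\frac{\norm{\vec x}^2}{4T}\le H+\frac{\norm{\vec x}^2}{2T}+Ce_h\le\Big(1+\frac4n\Big)H+Ce_h ,
\]
where the last step is~\eqref{coer}. With $\theta=n/(n+4)\ge\frac12$, it follows that
\[
H-\frac{n^2}2\En_*\ge\theta\,\frac{n^2}2\big(\En(\nu_{\vec x})-\En_*\big)+\frac{\norm{\vec x}^2}{8T}-Ce_h .
\]
Integrating the Gaussian factor, we obtain for every $\delta\ge0$
\begin{equation}\label{up}
Z\big(\En(\nu_{\vec x})-\En_*\ge\delta\big)\le\exp\big(-\tfrac12\beta\theta n^2\delta+Ce_h\big).
\end{equation}

\emph{Step 2: a lower bound on $Z$.} Cut $\nu_r$ into $n$ consecutive blocks of mass $1/n$, with barycentres $z_1>\dots>z_n$. Then $\bar z=0$, $z_1\le y(r)$ and $|z_i|\le4\ell$. Apply Jensen's inequality to $x^2$ on each block, and to the convex function $K|_{(0,\infty)}$ on each pair of distinct blocks. Within one block use $K\ge K(4\ell)\ge-C(1+T)$. This yields
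\[
H(\vec z)\le\frac{n^2}2\En(\nu_r)+Cn(1+T).
\]
On the box $x_i\in[z_i-ih,\,z_i-(i-1)h]$ we have $|x_{ij}|\ge|z_{ij}|$ and $|x_i-z_i|\le2\ell/n$. So $H(\vec x)\le H(\vec z)+Cn(1+T)$ there, and $M\le y(r)+nh$. The box has volume $h^n$, whence
\begin{equation}\label{low}
Z\big(M\le y(r)+nh\big)\ge\exp\big(-\tfrac12\beta n^2\phi(r)-Ce_h\big).
\end{equation}
Taking $\delta=0$, $r=1$ and $h=\ell/n^2$ in~\eqref{up} and~\eqref{low} gives
\begin{equation}\label{Z}
|\log Z(\R^n)|\le Cn(\log n+T).
\end{equation}

\emph{Step 3: the left tail for $\gamma=0$.} Let $0<v\le w_c$ and $h=v/n^2$. By Theorem~\ref{thm:B}(ii), $M\le v$ implies $\En(\nu_{\vec x})-\En_*\ge\Phi_0(v+v/n)$. Use~\eqref{up} with this value of $\delta$, and~\eqref{low} with $y(r)=v-v/n$. By~\eqref{elemL},
\[
|\Phi_0(v\pm v/n)-\Phi_0(v)|\le\frac{4(1+T)}n,\qquad e_h\le Cn\big(\log n+T+\Phi_0(v)\big).
\]
Together with~\eqref{Z}, this proves~\eqref{left} for $\gamma=0$ and $w=v$.

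\emph{Step 4: the potential felt by one particle.} From here on the coordinates are not ordered. Let $v\ge w_c$ and put
\[
\Lambda=\frac{v^2}T\ge1+T,\quad \Lambda_z=\Lambda+\frac{z^2}T,\quad \epsilon_n=\frac{\log n}{\sqrt n},\quad h=\frac\ell{n^3},\quad k=\frac\ell n,\quad\delta=\frac{C_1\Lambda\log n}n .
\]
Call $(x_2,\dots,x_n)$ \emph{good} if $\En(\nu_{\vec x})-\En_*<\delta$ for some value of $x_1$. This is an open condition. By~\eqref{up} and~\eqref{Z}, we can fix $C_1$ so that it fails with probability at most $e^{-\beta n\Lambda}$.

Fix a good configuration and such an $x_1$, and let $f(z)=\frac1n\sum_{j\ge2}K_k(z-x_j)$. We claim that
\begin{equation}\label{pot}
\Big|\frac{z^2}{2T}+f(z)-f(0)-\Psi_0(|z|)\Big|\le C\epsilon_n\Lambda_z\qquad(z\in\R).
\end{equation}
The even function $\omega(z)=K_k(0)-K_k(z)$ is concave and increasing on $[0,\infty)$, hence subadditive. By~\eqref{K},
\[
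\omega(z)\le|z|+2+2\log_+(|z|/k)\le C\Lambda_z\log n .
\]
We pass from $f(z)-f(0)$ to $K*\nu_1(z)-K*\nu_1(0)$ in four moves.
\begin{itemize}
\item Restoring the term $j=1$ costs at most $\omega(z)/n$, by subadditivity.
\item Replacing the empirical measure by $\nu_{\vec x}$ costs at most $2nh(1+2/k)=2\ell/n^2+4/n$, since $K_k$ is $(1+2/k)$-Lipschitz.
\item Replacing $\nu_{\vec x}$ by $\nu_1$ costs at most $(2\omega(z)\cdot2\delta)^{1/2}$, by the Cauchy--Schwarz inequality for $D_k$. Indeed, $D_k$ takes the value $2\omega(z)$ on the difference of the unit masses at $z$ and $0$. Also $D_k(\nu_{\vec x}-\nu_1)\le2\delta$ by~\eqref{pos} and Theorem~\ref{thm:B}(ii).
\item Replacing $K_k$ by $K$ costs at most $2k/\ell=2/n$, by~\eqref{pos} and the bound on the density of $\nu_1$.
\end{itemize}
Each cost is $O(\epsilon_n\Lambda_z)$. So Theorem~\ref{thm:B}(iii) gives~\eqref{pot}.

\emph{Step 5: the right tail for $\gamma=0$.} Given a good $(x_2,\dots,x_n)$, the first coordinate has conditional density proportional to $\exp(-\frac{\beta n}2V(z)+O(T))$, where
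\[
V(z)=\frac{z^2}{2T}+\frac1n\sum_{j\ge2}K(z-x_j)-f(0).
\]
The term $O(T)$ is the variation of $R$ in one coordinate. Let $\alpha\in\{0,v\}$. We show that
\begin{equation}\label{ints}
\int_{z>\alpha}e^{-\beta nV/2}\,dz\quad\text{and}\quad\int_{|z|>\alpha}e^{-\beta nV/2}\,dz\quad\text{are both}\quad
v\exp\Big(-\frac{\beta n}2\Psi_0(\alpha)+O(n\epsilon_n\Lambda)\Big).
\end{equation}
For the upper bound, $K\ge K_k$ and~\eqref{pot} give $V(z)\ge\Psi_0(|z|)-C\epsilon_n\Lambda_z$. This suffices on $\alpha<|z|\le8v$. For $|z|>8v$, \eqref{elemR} gives $\Psi_0(|z|)\ge z^2/3T$. So for $n\ge n_0$ we have $V(z)\ge z^2/4T\ge\Psi_0(\alpha)+z^2/8T$ there, and the remaining Gaussian integral is at most $C\sqrt T\le Cv$.

For the lower bound, consider the interval $[\alpha,\alpha+\ell/\sqrt n]$. By~\eqref{pot}, \eqref{elemR} and~\eqref{pos}, the average of $V$ over it is at most $\Psi_0(\alpha)+C\epsilon_n\Lambda+2k\sqrt n/\ell$. The last term equals $2/\sqrt n$. Jensen's inequality and $\log(v\sqrt n/\ell)\le\Lambda+\log n$ complete the proof of~\eqref{ints}.

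Divide the first integral for $\alpha=v$ by the second for $\alpha=0$, and average over $(x_2,\dots,x_n)$. Configurations that are not good are negligible, because $\Psi_0(v)\le\Lambda/2$. By symmetry $\PP[x_1>v]\le\PP[\max_ix_i>v]\le n\PP[x_1>v]$. Hence
\[
\log\PP\big[\max_ix_i>v\big]=-\frac{\beta n}2\Psi_0(v)+O(n\epsilon_n\Lambda).
\]
Now $\max_ix_i=M+\bar x$ with independent summands, and $\PP[\bar x>2v/\sqrt n]\le e^{-\beta n\Lambda}$. Therefore
\[
\PP\big[\max_ix_i>v+2v/\sqrt n\big]-e^{-\beta n\Lambda}\le\PP[M>v]\le2\,\PP\big[\max_ix_i>v\big].
\]
By~\eqref{elemR} the shift of $v$ changes $\Psi_0$ by $O(\Lambda/\sqrt n)$, and for $n\ge n_0$ the subtracted term is at most half of the first one. This proves~\eqref{right} for $\gamma=0$ and $w=v$.

\emph{Step 6: adding the Gaussian.} Let $\gamma>0$. We use that a standard Gaussian exceeds $\alpha\ge0$ with probability at least $C^{-1}e^{-\alpha^2/2-\alpha}$.

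For~\eqref{left}, write $w=y-\gamma Tp$ as in~\eqref{Phi}. The lower bound follows from Step~3 and
\[
\PP[M+G\le w]\ge\PP[M\le y]\;\PP[G\le-\gamma Tp],
\]
where $\alpha^2=\beta n^2\gamma Tp^2/2\le2n^2\Phi_\gamma(w)$.

For the upper bound, Step~3 gives $\PP[M\le v]\le\exp(-\frac12\vartheta\beta n^2\Phi_0(v)+Cn(\log n+T))$ for all real $v$, with $\vartheta=1-C/n\in(0,1)$. By convexity, $\Phi_0(w-G)\ge\Phi_0(y)+\gamma Tp^2+pG$. Hence
\[
\E\,e^{-\frac12\vartheta\beta n^2\Phi_0(w-G)}\le\exp\Big(-\frac{\vartheta\beta n^2}2\Big[\Phi_0(y)+\gamma Tp^2-\frac\vartheta2\gamma Tp^2\Big]\Big)\le e^{-\frac12\vartheta\beta n^2\Phi_\gamma(w)} .
\]
Conditioning on $G$ now gives the upper bound in~\eqref{left}.

For~\eqref{right}, put $\kappa=\gamma/n$. Let $v\in[w_c,w]$ solve $w=v+\kappa T\psi$ with $\psi=\Psi_0'(v)$. Then $\Psi_\kappa(w)=\Psi_0(v)+\frac12\kappa T\psi^2\le\Psi_0(w)$. The lower bound follows from Step~5 and
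\[
\PP[M+G>w]\ge\PP[M>v]\;\PP[G\ge\kappa T\psi],
\]
where now $\alpha^2=\beta n\kappa T\psi^2/2\le nw^2/T$.

For the upper bound, Step~5 and monotonicity give, for all real $v'$,
\[
\PP[M>v']\le e^{Cn\epsilon_nw^2/T}\big(e^{-\beta n\Psi_0(v')/2}+e^{-\beta n\Psi_0(w)/2}\big).
\]
Take $v'=w-G$. Convexity gives $\Psi_0(w-G)\ge\Psi_0(v)+\kappa T\psi^2-\psi G$, and hence $\E\,e^{-\beta n\Psi_0(w-G)/2}\le e^{-\beta n\Psi_\kappa(w)/2}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:gas}, $\Pst=\PP[M+G\le w]$ with $\beta=1$. So (i) and (ii) are contained in Theorem~\ref{thm:C}.

For $\kappa\le1$ and $w\ge w_c$, \eqref{elemR} gives $\Psi_\kappa(w)\ge(w-w_c)^2/4T$. The second line of (iii) therefore follows from (ii).

For the first line it suffices to treat sequences of parameters along which $\gamma$ either stays bounded or tends to infinity. If $\gamma$ is bounded, then~\eqref{infconv} and~\eqref{elemL} show that
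\[
\Phi_\gamma(w)\ge\min\Big\{\Phi_0\big((1-\tfrac\epsilon2)w_c\big),\frac{\epsilon^2w_c^2}{8\gamma T}\Big\}
\]
is at least a fixed positive multiple of $1+T$. The claim then follows from (i).

If $\gamma\to\infty$, put $\Theta=(w_c-w)^2/(2\gamma T)$. Then $\epsilon^2(1+T)/(2\gamma)\le\Theta\le2(1+T)/\gamma$. So $\Theta=o(1+T)$, and $n^2\Theta\to\infty$ because $\gamma\le n$. Fix $0<\eta<\epsilon$. We have
\[
\PP[M\le(1+\eta)w_c]\;\PP[G\le w-(1+\eta)w_c]\le\Pst\le\PP[M\le(1-\eta)w_c]+\PP[G\le w-(1-\eta)w_c].
\]
Apply Theorem~\ref{thm:C} with $\gamma=0$. The first factor on the left tends to one. By~\eqref{elemL}, the first term on the right is eventually at most $\exp(-n^2(1+T)\eta^3/1000)$, which is negligible. The two Gaussian probabilities have logarithms $-(1+o(1))(1+O(\eta/\epsilon))\,n^2\Theta/2$. Similarly, \eqref{infconv} gives
\[
\min\big\{\Phi_0((1-\eta)w_c),\,(1-\eta/\epsilon)^2\Theta\big\}\le\Phi_\gamma(w)\le\Theta .
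\]
Letting $\eta\to0$ after $n\to\infty$, we conclude that
\begin{equation}\label{largegamma}
-\frac2{n^2}\log\Pst\sim\Phi_\gamma(w)\sim\frac{(w_c-w)^2}{2\gamma T}.
\end{equation}
This proves (iii).
\end{proof}

\end{document}
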